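\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{defn}{Definition}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{cor}[defn]{Corollary}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{ass}[defn]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[defn]{Remark}
\newtheorem{example}[defn]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\title{\bf Self-tuning risk-averse stochastic predictive control:\\ near-optimality and stability under strict dissipativity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
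\maketitle

\begin{abstract}
We study stochastic economic MPC whose stage cost is a parameterized risk measure, that is, an infimum of expectations over a parameter. The known implementable scheme fixes this parameter offline, and its averaged performance bound contains an error that longer horizons do not reduce. We propose a scheme that selects the parameter online, half a horizon before it is used. We assume strict dissipativity of the risk-averse problem, measurable minimizers, and continuity and coercivity estimates that are uniform in the parameter. Under these conditions the parameter error disappears for every initial guess. If the first parameters are optimized for the initial distribution, the closed loop is also near-optimal in the non-averaged sense and practically stable. The errors then decay exponentially in the horizon if the continuity estimates are linear in the dissipation. We verify the assumptions for stabilizable linear systems with square-integrable noise, strongly convex costs of quadratic growth, and proper mixtures of expectation and averaged value-at-risk.
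\end{abstract}

\section{Introduction}

A risk measure in the stage cost lets a predictive controller penalize rare but expensive outcomes. It also creates a mismatch of information. The risk of a stage is determined by the distribution over all paths, while the controller sees one path and starts each prediction from a known state. For expected costs this mismatch is harmless. In that case, model predictive control (MPC) without terminal conditions is near-optimal and practically stable under turnpike or dissipativity assumptions \cite{near,stab}.

Several ways of including risk have been studied. Nested risk measures lead to time-consistent schemes \cite{singh,sopasakis}, but for a different criterion. Risk constraints with an expected cost are analyzed in \cite{constraints}, and the long-run averaged value-at-risk of Markov decision processes is considered in \cite{xia,wang}. The closest work is that of Schie{\ss}l, Ou, Baumann, Faulwasser and Gr\"une \cite{source}. For $\rho(Z)=\inf_\theta\E[\Psi(Z,\theta)]$ they fix $\theta$ and run MPC for the resulting expected cost. Under optimal operation, turnpike, continuity and invariance assumptions, \cite[Theorem~18]{source} bounds the averaged closed-loop risk by
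\begin{equation}\label{eq:old}
\limsup_{K\to\infty}\tfrac1K J^{cl}_K\le \ell^s+\delta(N)+\alpha(\|\theta-\theta^s\|).
\end{equation}
Here $\ell^s$ is the optimal stationary cost, $\theta^s$ is an associated optimal parameter, $\delta(N)\to0$ as the horizon $N$ grows, and $\alpha\in\mathcal K_\infty$. Online tuning of $\theta$, non-averaged performance and stability are left open in \cite{source}.

This paper addresses all three questions with one algorithm. It keeps the parameters of the first half of the horizon fixed, optimizes the others, and commits one new parameter per step. We assume strict dissipativity of the original problem, measurable minimizers, and regularity that is uniform in $\theta$. Theorem~\ref{thm:avg} then gives \eqref{eq:old} without its last term and with an explicit rate. For optimized initial parameters, Theorem~\ref{thm:main} shows that every single step is nearly optimal for the infinite-horizon risk-averse problem. This yields non-averaged performance and stability estimates. In general, no time-invariant state feedback has this property, so it is out of reach of the scheme in \cite{source} even if $\theta^s$ is known. Our hypotheses differ from those of \cite{source}; Remark~\ref{rem:compare} compares them.

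Deciding the parameter one stage before the cost is realized is familiar from expected conditional risk measures \cite{ecrm}. We use a long delay in order to recover the unconditional risk. The comparison of horizons and the Lyapunov argument follow deterministic economic MPC \cite{gruene13,gs14}. The new difficulty is that the parameters are random and depend on the costs that they are used to assess.

Section~\ref{sec:2} contains the setting and the open-loop estimates. The algorithm and the main results follow in Section~\ref{sec:3}. Section~\ref{sec:4} verifies the assumptions for a class of linear systems and gives a separating example, and Section~\ref{sec:5} concludes.

\section{Setting and preliminaries}\label{sec:2}

\subsection{Problem formulation}

Let $\X,\U,\mathcal W,\Theta$ be Borel spaces and consider
\begin{equation}\label{eq:sys}
X(k+1)=f(X(k),U(k),W(k)),\qquad X(0)=X_0.
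\end{equation}
The $W(k)$ are i.i.d.\ with known distribution and independent of $X_0$. Controls are adapted to $\F_k:=\sigma(X(0),\dots,X(k))$. The maps $f$, $g:\X\times\U\to\R$ and $\Psi:\R\times\Theta\to\R$ are measurable, and $\Psi(g(x,u),\theta)$ is bounded from below in $(x,u,\theta)$. The stage cost is $\rho(g(X,U))$ with
\[
\rho(Z):=\inf_{\theta\in\Theta}\E[\Psi(Z,\theta)].
\]
Examples are the averaged value-at-risk, with $\Psi(z,\theta)=\theta+\alpha^{-1}\max\{0,z-\theta\}$ \cite{ru}, and optimized certainty equivalents \cite{bt}. The lower bound is automatic if $g$ is bounded below and $\rho$ is translative with $\rho(0)$ finite, because then $\Psi(z,\theta)\ge z+\rho(0)$.

We work with distributions. The letter $m$ denotes a law on $\X\times\U$, $\mu$ its state marginal, and $Fm$ the law of the successor state. The Dirac measure at $x$ is $\delta_x$. We put
\[
\ell_\theta(m):=\int\Psi(g(x,u),\theta)\,dm,\qquad \ell(m):=\inf_{\theta\in\Theta}\ell_\theta(m).
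\]
A \emph{trajectory} is a sequence $(m_k)$ with $\mu_{k+1}=Fm_k$. Every adapted control generates a trajectory, and every trajectory is generated by a randomized Markov policy. Since $F$ is affine, mixtures of trajectories are trajectories.

\subsection{Problems with partially fixed parameters}

Fix a stationary law $m^s$, i.e., $Fm^s=\mu^s$, with finite cost $\ell^s:=\ell(m^s)$. For a list $\vartheta=(\theta_0,\dots,\theta_{p-1})$ and $n\ge0$ define
\begin{equation}\label{eq:ocp}
V_n^\vartheta(\mu):=\inf\Big\{\sum_{k=0}^{p-1}\ell_{\theta_k}(m_k)+\sum_{k=p}^{p+n-1}\ell(m_k)\Big\}-(p+n)\ell^s,
\end{equation}
where the infimum is over trajectories starting at $\mu$. We call the last $n$ stages \emph{free}. The empty list gives the shifted value $V_n$ of the original risk-averse problem, and $V_0^\vartheta$ is the value of an ordinary expected-cost problem.

In the following facts and in all proofs of Sections~\ref{sec:2} and~\ref{sec:3}, we subtract $\ell^s$ from $\Psi$, so that $\ell^s=0$.
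\begin{enumerate}[(P1)]
\item $V_n^{(\theta,\vartheta)}(\mu)\le\ell_\theta(m)+V_n^\vartheta(Fm)$ and $V_{n+1}(\mu)\le\ell(m)+V_n(Fm)$, with equality along optimal trajectories. In particular, $V_n(\mu^s)$ is nonincreasing in $n$.
\item $V_{n+1}^\vartheta\le V_n^{(\vartheta,\theta)}$, since $\ell\le\ell_\theta$.
\item $\int V_n^\vartheta(\delta_x)\,\mu(dx)\le V_n^\vartheta(\mu)$. Indeed, a policy and free parameters chosen for $\mu$ can be used from each $x$, and the resulting cost is affine in the initial law.
\end{enumerate}

\subsection{Dissipativity and turnpike properties}

We use dissipativity on the space of distributions, cf.\ \cite{gros,notions}.

\begin{defn}[Deviation functional]
A deviation functional $D$ assigns a value in $[0,\infty]$, in a Borel way, to each law on $\X$ or $\X\times\U$. It satisfies $D(m^s)=0$, $D(\mu)\le D(m)$, $D(\delta_x)<\infty$ for $x\in\X$, and Jensen's inequality $D(\E[\nu])\le\E[D(\nu)]$ for random laws $\nu$.
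\end{defn}

The total variation distance and the squared Wasserstein distance to $m^s$ (respectively $\mu^s$) are examples, the latter if $m^s$ has second moments \cite[Theorem~4.8]{villani}. Throughout Sections~\ref{sec:2} and~\ref{sec:3} we impose the next three assumptions, for some deviation functional $D$ and some concave $\omega\in\mathcal K_\infty$.

\begin{ass}[Strict dissipativity]\label{ass:diss}
There is a Borel function $\lambda$ of the state law, bounded from below and with $|\lambda(\mu)|\le\omega(D(\mu))$, such that $D(m)<\infty$ implies
\[
\ell(m)-\ell^s+\lambda(\mu)-\lambda(Fm)\ge D(m).
\]
\end{ass}

\begin{ass}[Continuity and coercivity]\label{ass:reg}
There is $c>0$ such that, for all $\theta$, $\vartheta$, $m$ and $\mu$, the value $\ell_\theta(m^s)$ is finite and
\begin{enumerate}[(i)]
\item $|\ell_\theta(m)-\ell_\theta(m^s)|\le\omega(D(m))$ and $|V_0^\vartheta(\mu)-V_0^\vartheta(\mu^s)|\le\omega(D(\mu))$,
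\item $\ell_\theta(m)-\ell_\theta(m^s)\ge cD(m)-1/c$.
\end{enumerate}
\end{ass}

\begin{ass}[Well-posedness]\label{ass:sel}
The functions $V_n^\vartheta(\mu)$ are Borel in $(\vartheta,\mu)$. If $D(\mu)<\infty$, the infimum in \eqref{eq:ocp} is attained, including the parameters of the free stages. For $\mu=\delta_x$, a minimizer with a non-randomized first control can be selected measurably in $(x,\vartheta)$.
\end{ass}

By taking infima, Assumption~\ref{ass:reg}(i) extends to $\ell$ and to all $V_n^\vartheta$. Part (ii) extends to $\ell$ because $\ell_\theta(m^s)\ge\ell^s$.

\begin{rem}
Let $d\le\bar r$ be the total variation or bounded Lipschitz distance to the stationary law. Suppose that Assumptions~\ref{ass:diss} and~\ref{ass:reg}(i) hold in the customary form, with $\alpha(d)$ in place of $D$ and $\gamma(d)$ in place of $\omega(D)$, where $\alpha,\gamma\in\mathcal K_\infty$. Then they hold as stated, with $D=\bar r^{-1}\int_0^d\alpha$ and a suitable concave $\omega$. Assumption~\ref{ass:reg}(ii) is automatic for bounded $D$.
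\end{rem}

Below, $C$ denotes constants that depend only on the problem data. We often use $\omega(av)\le a\omega(v)$ for $a\ge1$, and $\E[\omega(\cdot)]\le\omega(\E[\cdot])$.

\begin{lem}\label{lem:bound}
Let $D(\mu)<\infty$. Then $V_n^\vartheta(\mu)\ge V_n^\vartheta(\mu^s)-C$, and every optimal trajectory of \eqref{eq:ocp} satisfies $D(m_k)\le C(1+D(\mu))$.
\end{lem}
\begin{proof}
Let $\Phi_k$ be the value function of the stages from $k$ on, and let $y_k:=\Phi_k(\mu_k)-\Phi_k(\mu^s)$. By (P1) and Assumption~\ref{ass:reg},
\[
y_k-y_{k+1}\ge cD(m_k)-1/c,\qquad |y_k|\le\omega(1)(1+D(m_k)).
\]
Hence $y_{k+1}\le y_k+1/c$ always holds, and there is $C_0>0$ such that $|y_k|\ge C_0$ implies $y_{k+1}\le y_k$. Since $y_{p+n}=0$, we obtain $-C_0\le y_k\le\max\{y_0,C_0+1/c\}$. Both claims follow, because $y_0\le\omega(D(\mu))$.
\end{proof}

Put $\omega_1(v):=v+4\omega(v)$. Let $\tau(L)$ be the supremum of $x_L$ over all sequences $1\ge x_0\ge\dots\ge x_L\ge0$ with $x_j\le\omega_1(x_j-x_{j+1})$ for $j<L$. One of the decrements is at most $1/L$, so $\tau(L)\le\omega_1(1/L)\to0$. Two special cases give more.
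\begin{itemize}
\item If $\omega_1(v)=c_1v$, then $x_{j+1}\le(1-1/c_1)x_j$, so $\tau$ decays exponentially.
\item If $\omega_1(v)\le c_1\sqrt v$ on $[0,1]$, then $1/x_{j+1}-1/x_j\ge c_1^{-2}$ whenever $x_{j+1}>0$, so $\tau(L)\le c_1^2/L$.
\end{itemize}
The following turnpike estimate is obtained by iterating over shrinking intervals, in the spirit of \cite{damm}.

\begin{lem}\label{lem:tp}
Let $(m_k)_{k=a}^b$ be a random trajectory with $d_k:=\E[D(m_k)]\le\bar d<\infty$. Let $h_k,r_k\ge0$ and $|y_k|\le\omega(d_k)$ be numbers with
\[
\E[\ell(m_k)]+h_k+y_{k+1}-y_k\le r_k,\qquad a\le k<b.
\]
Then, for integers $1\le L\le(b-a)/2$,
\[
\sum_{k=a+L}^{b-L}(d_k+h_k)\le\sum_{k=a}^{b-1}r_k+C(1+\bar d)\tau(L).
\]
\end{lem}
\begin{proof}
Set $h_b:=0$, $u_k:=d_k+h_k$ and $z_k:=y_k+\E[\lambda(\mu_k)]$. Then $|z_k|\le2\omega(d_k)$, and dissipativity gives $u_k\le z_k-z_{k+1}+r_k$. The numbers $x_j:=\sum_{k=a+j}^{b-j}u_k-\sum_{k=a}^{b-1}r_k$ are nonincreasing, and for $j<L$,
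\[
x_j\le z_{a+j}-z_{b-j}+u_{b-j}\le\omega_1(u_{a+j}+u_{b-j})=\omega_1(x_j-x_{j+1}).
\]
The first inequality also gives $x_0\le\kappa:=1+\omega_1(\bar d)$. If $x_L\ge0$, concavity shows that $(x_j/\kappa)$ is one of the sequences defining $\tau(L)$. Thus $x_L\le\kappa\tau(L)$.
\end{proof}

\begin{lem}\label{lem:hor}
For $l\ge4$ let $L:=\lfloor l/4\rfloor$ and $\eps(l):=\omega(\tau(L)/L)$. If $D(\mu)<\infty$ and $j,j'\ge l$, then
\[
|V_j^\vartheta(\mu)-V_{j'}^\vartheta(\mu)|\le C(1+D(\mu))\eps(l).
\]
In particular, $V_\infty(\mu):=\lim_jV_j(\mu)$ exists. Moreover,
\begin{equation}\label{eq:lyap}
0\le V_\infty(\mu)-V_\infty(\mu^s)+\lambda(\mu)\le2\omega(D(\mu)).
\end{equation}
\end{lem}
\begin{proof}
First let $\vartheta$ be empty and let $(m_k)$ be optimal for $V_j(\mu)$. By (P1) and Lemma~\ref{lem:bound}, Lemma~\ref{lem:tp} applies on $[0,j-1]$ with
\begin{equation}\label{eq:yopt}
y_k=V_{j-k}(\mu_k)-V_{j-k}(\mu^s),\qquad h_k=r_k=0.
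\end{equation}
So there are $p\in[L,2L)$ and $q\in[j-2L,j-L)$ with $D(m_p),D(m_q)\le\eta:=C(1+D(\mu))\tau(L)/L$. Since $j'-p\ge j-q$, continuity and (P1) give
\[
V_{j'-p}(\mu_p)\le V_{j-q}(\mu^s)+\omega(\eta)\le V_{j-q}(\mu_q)+2\omega(\eta).
\]
Dissipativity gives $\sum_{k=p}^{q-1}\ell(m_k)\ge-2\omega(\eta)$. Therefore
\[
V_{j'}(\mu)\le\sum_{k<p}\ell(m_k)+V_{j'-p}(\mu_p)\le V_j(\mu)+4\omega(\eta).
\]
Exchanging $j$ and $j'$ proves the estimate. For general $\vartheta$, apply it to the free part of an optimal trajectory and use Lemma~\ref{lem:bound}.

The upper bound in \eqref{eq:lyap} follows from continuity. For the lower bound, note that
\[
V_j(\mu)\ge\lambda(\mu_p)-\lambda(\mu)+V_{j-p}(\mu_p)\ge V_\infty(\mu^s)-\lambda(\mu)-2\omega(\eta),
\]
and let $j=l\to\infty$.
\end{proof}

If $D(\mu)=\infty$, coercivity gives $V_\infty(\mu)=\infty$. The limit $V_\infty$ inherits the continuity estimate and the inequality
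\begin{equation}\label{eq:dpinf}
V_\infty(\mu)\le\ell(m)-\ell^s+V_\infty(Fm).
\end{equation}

\section{Self-tuning risk-averse stochastic MPC}\label{sec:3}

Two implementable schemes are considered in \cite{source}. Algorithm~2 there leaves all parameters free, so it minimizes risk conditional on the current state. Algorithm~3 there fixes all parameters at one value. Example~\ref{ex:sep} shows that both can have a loss that persists for all horizons. Our scheme lies between the two. We write $\theta_{[a,b)}:=(\theta_a,\dots,\theta_{b-1})$.

\begin{algorithm}[h]
\caption{Self-tuning risk-averse stochastic MPC}\label{alg}
\begin{algorithmic}
\State Set $M:=\lfloor N/2\rfloor$ and $n:=N-M$. Choose deterministic $\theta_0,\dots,\theta_{M-1}\in\Theta$.
\For{$t=0,1,\dots$}
\State 1.) Observe the realization $x_t$ of $X(t)$.
\State 2.) Solve \eqref{eq:ocp} with $\mu=\delta_{x_t}$, $\vartheta=\theta_{[t,t+M)}$ and $n$ free stages.
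\State 3.) Store the optimal parameter of the first free stage as $\theta_{t+M}$.
\State 4.) Use the first optimal control value as the input $U(t)$.
\EndFor
\end{algorithmic}
\end{algorithm}

Step 2 may use any selection as in Assumption~\ref{ass:sel}. The controller solves one problem of horizon $N$ per step, stores $M$ parameters, and does not propagate the closed-loop distribution. We speak of \emph{optimized initialization} if $\theta_{[0,M)}$ are the first $M$ parameters of a minimizer for $V_N(\mu_0)$. For deterministic $X_0$ this takes one additional solve at the measured initial state.

From now on, $m_k$ is the law of the closed-loop pair $(X(k),U(k))$, and $m_{k|t}$ is its conditional law given $\F_t$. The sequence $(m_{k|t})_{k\ge t}$ is a random trajectory. The closed-loop cost is $J_K^{cl}:=\sum_{k<K}\ell(m_k)$, as in \cite{source}. We abbreviate
\[
\Psi_k:=\Psi(g(X(k),U(k)),\theta_k),\quad D_k:=D(\delta_{(X(k),U(k))}),\quad H_t:=V_n^{\theta_{[t,t+M)}}(\delta_{X(t)}),\quad e:=\eps(n-1).
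\]
Since $\theta_k$ is random, $\E[\Psi_k]$ need not be an upper bound for $\ell(m_k)$, so the argument behind \eqref{eq:old} does not apply. We use instead that $\theta_k$ is $\F_t$-measurable for $k\le t+M$. This gives
\begin{equation}\label{eq:cond}
\E[\Psi_k\mid\F_t]=\ell_{\theta_k}(m_{k|t})\ge\ell(m_{k|t}),\qquad t\le k\le t+M.
\end{equation}

\begin{lem}\label{lem:cl}
There are $N_0\ge16$ and $q\in(0,1)$ such that for $N\ge N_0$, any initial parameters, and $\E[D(\delta_{X_0})]\le R<\infty$,
\begin{align}
\Psi_t-\ell^s+\E[H_{t+1}\mid\F_t]&\le H_t+C(1+D_t)e,\label{eq:desc}\\
\E[D_t]&\le C(1+q^tR).\label{eq:mom}
\end{align}
Moreover, all $H_t$ and $\Psi_t$ are integrable.
\end{lem}
\begin{proof}
By Step 3 of the algorithm, $H_t\ge\Psi_t+V_{n-1}^{\theta_{[t+1,t+M+1)}}(\mu_{t+1|t})$. Lemma~\ref{lem:bound} gives $D(\mu_{t+1|t})\le C(1+D_t)$. Replacing $n-1$ by $n$ with Lemma~\ref{lem:hor} and then applying (P3) proves \eqref{eq:desc}.

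Let $H_t^s:=V_n^{\theta_{[t,t+M)}}(\mu^s)$ and $Y_t:=H_t-H_t^s$. Lemma~\ref{lem:bound} and continuity give $-C\le Y_t\le C(1+D_t)$ and $\E[Y_0]\le C(1+R)$. Deleting a final stage increases a value by at most $C$, since stage costs are bounded below. Together with (P1) and (P2), this yields
\[
H_t^s\le\ell_{\theta_t}(m^s)+V_n^{\theta_{[t+1,t+M)}}(\mu^s)\le\ell_{\theta_t}(m^s)+H_{t+1}^s+C.
\]
The variable $H_{t+1}^s$ is $\F_t$-measurable. For $N$ large enough, \eqref{eq:desc} and coercivity therefore imply
\[
\E[Y_{t+1}\mid\F_t]\le Y_t-\Psi_t+\ell_{\theta_t}(m^s)+C+C(1+D_t)e\le Y_t-\tfrac c2D_t+C.
\]
Hence $\E[Y_{t+1}]\le q\E[Y_t]+C$ for some $q\in(0,1)$, and $\frac c2\E[D_t]\le\E[Y_t]+C$. This proves \eqref{eq:mom}. Finally, $H_0^s$ is a finite constant, and $H_t$ and $\Psi_t$ are bounded below. Integrability follows from \eqref{eq:desc} by induction.
\end{proof}

Our first result removes the parameter error from \eqref{eq:old}.

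\begin{thm}\label{thm:avg}
Let Assumptions~\ref{ass:diss}--\ref{ass:sel} hold. For all $N\ge N_0$, all initial parameters and all $X_0$ with $\E[D(\delta_{X_0})]<\infty$, Algorithm~\ref{alg} satisfies
\[
\ell^s\le\liminf_{K\to\infty}\tfrac1KJ_K^{cl}\le\limsup_{K\to\infty}\tfrac1KJ_K^{cl}\le\ell^s+C\,\omega(\omega(1/N)).
\]
If $\omega(v)=O(\sqrt v)$ as $v\to0$, the error term can be replaced by $C/\sqrt N$. Neither $C$ nor $N_0$ depends on $X_0$ or on the initial parameters.
\end{thm}
\begin{proof}
Dissipativity gives $J_K^{cl}\ge\inf\lambda-\lambda(\mu_0)$, which proves the lower bound. Next, sum the dissipation inequality along $(m_{k|t})_{k=t}^{t+M-1}$ and take expectations. By \eqref{eq:cond} and Jensen's inequality for $D$,
\[
\sum_{k=t}^{t+M-1}D(m_k)\le\sum_{k=t}^{t+M-1}\E[\Psi_k]+C(1+\E[D_t]).
\]
By \eqref{eq:desc}, \eqref{eq:mom} and $H_K\ge-CN$, we have $\limsup_K\frac1K\sum_{k<K}\E[\Psi_k]\le Ce$. Adding the displayed inequalities for $t=0,M,2M,\dots$ gives
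\[
\limsup_{K\to\infty}\frac1K\sum_{k<K}D(m_k)\le C(e+1/M).
\]
Since $\ell(m_k)\le\omega(D(m_k))$ and $\omega$ is concave, $\limsup_K\frac1KJ_K^{cl}\le C\omega(e+1/M)$. In general $e+1/M\le C\omega(1/N)$, because $\tau\le1$. In the square-root case $\tau(L)\le C/L$, and so $e\le C/N$.
\end{proof}

An averaged bound says nothing about individual times or about the transient. The next theorem shows that the closed loop almost attains equality in \eqref{eq:dpinf} at every step. As usual, $\mathcal L$ denotes the continuous functions that decrease to zero.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:diss}--\ref{ass:sel} hold and use Algorithm~\ref{alg} with optimized initialization. For every $R>0$ there is $\delta\in\mathcal L$ such that
\begin{equation}\label{eq:main}
0\le\varrho_k:=\ell(m_k)-\ell^s+V_\infty(\mu_{k+1})-V_\infty(\mu_k)\le\delta(N)
\end{equation}
for all $k\ge0$, all $N\ge N_0$ and all $X_0$ with $\E[D(\delta_{X_0})]\le R$. If $\omega$ is linear, one can take $\delta(N)=C_R\sigma^N$ with $\sigma\in(0,1)$.
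\end{thm}

The proof compares two quantities. One is the gain from re-optimizing the free parameters after new measurements. The other is the suboptimality of the committed parameters at $m^s$. Each bounds the other, and one of the two bounds carries a factor of order $1/N$.

\begin{proof}
The lower bound is \eqref{eq:dpinf}. In this proof $C$ may depend on $R$. Every random law used below is a conditional closed-loop law or lies on an optimal trajectory starting at $\mu_0$ or at some $\delta_{X(s)}$. By Lemmas~\ref{lem:bound} and~\ref{lem:cl} and Jensen's inequality, all these laws satisfy $\E[D]\le C$. By Lemma~\ref{lem:hor}, changing the number of free stages within $\{n,n+1,\dots,\infty\}$ at such a law changes the expected value by at most $Ce$.

Let $\Delta_k:=\E[\ell_{\theta_k}(m^s)]\ge0$. For a random law $m$, put $d=\E[D(m)]$ and $h=\E[\ell_{\theta_k}(m)-\ell(m)]$. Continuity gives
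\begin{equation}\label{eq:defect}
\Delta_k\le h+2\omega(d)\le\omega_1(d+h).
\end{equation}
The predicted law for which $\theta_k$ was chosen has $h=0$, so $\Delta_k\le C$. Consequently, all value functions below are integrable.

\emph{Step 1: a balance of residuals.}
Let $P:=\lfloor M/8\rfloor\ge1$, and consider integers $s\ge0$ and $s-3P\le t\le s$. For $t<0$ let $\F_t$ be trivial. Put $t^+:=\max\{t,0\}$ and
\[
\Phi_k:=V_n^{\theta_{[k,t+M)}},\qquad t^+\le k\le t+M.
\]
These functions are $\F_t$-measurable. Define
\[
\Gamma(t,s):=\E\big[\Phi_s(\mu_{s|t})-\Phi_s(\delta_{X(s)})\big],
\]
and let $\Gamma$ be the supremum over all such pairs $(t,s)$. By (P3) and continuity, $0\le\Gamma\le C$.

For $t\ge0$ we have $H_t=\Phi_t(\mu_{t|t})$. For $t<0$ we set $H_t:=\Phi_0(\mu_0)$. Optimized initialization means that $V_N(\mu_0)=V_{n-t}^{\theta_{[0,t+M)}}(\mu_0)$ for $-M\le t\le0$. Therefore
\begin{equation}\label{eq:init}
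\E[H_0]\le V_N(\mu_0),\qquad |H_t-V_N(\mu_0)|\le Ce\quad(t<0).
\end{equation}
With \eqref{eq:desc} we obtain, for either sign of $t$,
\begin{equation}\label{eq:sumdesc}
\sum_{k=t^+}^{s-1}\E[\Psi_k]+\E[H_s]\le\E[H_t]+C(s-t)e.
\end{equation}

Let $(\hat m_k)_{k=s}^{s+N-1}$ be the optimal prediction computed at time $s$. Define
\begin{align*}
r_k^{cl}&:=\E\big[\ell_{\theta_k}(m_{k|t})+\Phi_{k+1}(\mu_{k+1|t})-\Phi_k(\mu_{k|t})\big],&&t^+\le k<s,\\
r_k^{pr}&:=\E\big[\ell_{\theta_k}(\hat m_k)+V_\infty(\hat\mu_{k+1})-V_\infty(\hat\mu_k)\big],&&t+M\le k<s+M.
\end{align*}
Both are nonnegative, by (P1) and \eqref{eq:dpinf}. The first sum telescopes:
\[
\sum_kr_k^{cl}=\sum_{k=t^+}^{s-1}\E[\Psi_k]+\E[\Phi_s(\mu_{s|t})]-\E[H_t].
\]
For the second sum, we use
\[
H_s=\sum_{k=s}^{s+M-1}\ell_{\theta_k}(\hat m_k)+V_n(\hat\mu_{s+M}),\qquad
\Phi_s(\delta_{X(s)})\le\sum_{k=s}^{t+M-1}\ell_{\theta_k}(\hat m_k)+V_n(\hat\mu_{t+M}).
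\]
Subtracting gives $\sum_kr_k^{pr}\le\E[H_s-\Phi_s(\delta_{X(s)})]+Ce$. By \eqref{eq:sumdesc},
\begin{equation}\label{eq:balance}
\sum_kr_k^{cl}+\sum_kr_k^{pr}\le\Gamma+C(s-t+1)e.
\end{equation}

\emph{Step 2: $\Gamma$ controls the parameters.}
Let $0\le a<b\le a+3P$, $1\le L\le(b-a)/2$ and $I:=\{a+L,\dots,b-L\}$. We claim that
\begin{equation}\label{eq:par}
\frac1{|I|}\sum_{k\in I}\Delta_k\le\omega_1\Big(\frac{\Gamma+C(b-a)e+C\tau(L)}{|I|}\Big).
\end{equation}
If $b\ge M$, take $(t,s)=(a-M,b-M)$. Apply Lemma~\ref{lem:tp} to $(\hat m_k)_{k=a}^b$ with
\[
h_k=\E[\ell_{\theta_k}(\hat m_k)-\ell(\hat m_k)],\qquad y_k=\E[V_\infty(\hat\mu_k)]-V_\infty(\mu^s),\qquad r_k=r_k^{pr},
\]
and use \eqref{eq:balance}. If $b<M$, apply the lemma to the trajectory used for initialization, with \eqref{eq:yopt} and $j=N$. On that trajectory $\ell_{\theta_k}=\ell$ at stage $k$. In both cases $\sum_{k\in I}(d_k+h_k)\le\Gamma+C(b-a)e+C\tau(L)$. Now \eqref{eq:defect} and concavity give \eqref{eq:par}.

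\emph{Step 3: the parameters control $\Gamma$.}
Fix a pair $(t,s)$ as in Step 1. Let $(\tilde m_k)_{k\ge s}$ be a measurably selected optimal trajectory for $\Phi_s(\delta_{X(s)})$. Then $\bar m_k:=\E[\tilde m_k\mid\F_t]$ is a trajectory starting at $\mu_{s|t}$. For $s\le p\le t+M$, the costs of the stages before $p$ are affine and their parameters are $\F_t$-measurable. Hence
\begin{align*}
\Phi_s(\mu_{s|t})&\le\sum_{k=s}^{p-1}\ell_{\theta_k}(\bar m_k)+\Phi_p(\bar\mu_p),\\
\E[\Phi_s(\delta_{X(s)})\mid\F_t]&=\sum_{k=s}^{p-1}\ell_{\theta_k}(\bar m_k)+\E[\Phi_p(\tilde\mu_p)\mid\F_t].
\end{align*}
Compare the two final terms with $\Phi_p(\mu^s)$. Jensen's inequality gives
\begin{equation}\label{eq:gain}
\Gamma(t,s)\le2\omega\big(\E[D(\tilde m_p)]\big).
\end{equation}

By (P1), $\E[\Phi_k(\mu^s)-\Phi_{k+1}(\mu^s)]\le\Delta_k$. Since $s+4P\le t+M$, Lemma~\ref{lem:tp} applies to $(\tilde m_k)$ on $[s+P,s+4P]$ with
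\[
L=P,\qquad y_k=\E[\Phi_k(\tilde\mu_k)-\Phi_k(\mu^s)],\qquad h_k=0,\qquad r_k=\Delta_k.
\]
This interval is covered by three blocks $\{i,\dots,i+P\}$ with $i\ge P$. On each block, \eqref{eq:par} with $(a,b,L)=(i-P,i+2P,P)$ bounds the mean of $\Delta_k$ by $\omega_1(\Gamma/P+Ce+C\tau(P))$. Choose $p$ to minimize $\E[D(\tilde m_p)]$ among the $P+1$ indices in $[s+2P,s+3P]$. Then \eqref{eq:gain} yields
\begin{equation}\label{eq:loop}
\Gamma\le2\omega\Big(4\omega_1\big(\Gamma/P+Ce+C\tau(P)\big)\Big).
\end{equation}
As $\Gamma\le C$, it follows that $\Gamma\to0$ for $N\to\infty$, uniformly over the initial conditions considered.

\emph{Step 4: individual times.}
Let $1\le L,L'\le P$ and $K:=L+L'$. Taking $(a,b)=(i-L,i+L)$ in \eqref{eq:par} gives
\[
\Delta_i\le\eta:=\omega_1\big(\Gamma+CLe+C\tau(L)\big),\qquad i\ge L.
\]
For $k\ge K$, take $(t,s)=(k-L',k+L')$. Apply Lemma~\ref{lem:tp} to $(m_{i|t})_{i=t}^s$ with $y_i=\E[\Phi_i(\mu_{i|t})-\Phi_i(\mu^s)]$, $h_i=0$ and $r_i=r_i^{cl}+\Delta_i$. By \eqref{eq:balance},
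\[
D(m_k)\le\E[D(m_{k|t})]\le\zeta:=\Gamma+CL'e+2L'\eta+C\tau(L').
\]
Continuity of $\ell$ and $V_\infty$ now gives $\varrho_k\le3\omega(\zeta)$ for $k\ge K$.

For $k<K$, take $(t,s)=(-1,K)$. By (P2) we have $\Phi_K(\mu_K)\ge V_\infty(\mu_K)-Ce$, and by \eqref{eq:init} we have $H_{-1}\le V_\infty(\mu_0)+Ce$. Thus
\[
\sum_{k<K}\varrho_k\le\sum_{k<K}r_k^{cl}+Ce\le\Gamma+CKe.
\]
Since all $\varrho_k$ are nonnegative,
\begin{equation}\label{eq:final}
\sup_k\varrho_k\le3\omega(\zeta)+\Gamma+C(L+L')e.
\end{equation}
The right-hand side is bounded for fixed $L,L'$, and it tends to $3\omega\big(2L'\omega_1(C\tau(L))+C\tau(L')\big)$ as $N\to\infty$. Letting first $L\to\infty$ and then $L'\to\infty$ proves \eqref{eq:main}.

If $\omega$ is linear, then $e$ and $\tau(P)$ are exponentially small in $N$. For large $N$ the term $\Gamma/P$ in \eqref{eq:loop} can be absorbed into the left-hand side, so $\Gamma\le C(e+\tau(P))$. The choice $L=L'=P$ in \eqref{eq:final} gives the exponential bound.
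\end{proof}

We obtain risk-averse counterparts of the non-averaged estimate in \cite[Theorem~17]{near} and of the distributional stability results in \cite{stab}.

\begin{cor}\label{cor}
In the setting of Theorem~\ref{thm:main}, write $\delta=\delta(N)$.
\begin{enumerate}[(i)]
\item For every $K$ and every trajectory $(m_k')$ starting at $\mu_0$,
\[
J_K^{cl}+V_\infty(\mu_K)\le K\ell^s+V_\infty(\mu_0)+K\delta\le\sum_{k<K}\ell(m_k')+V_\infty(\mu_K')+K\delta.
\]
In particular, $\limsup_K\frac1KJ_K^{cl}\le\ell^s+\delta$.
\item The stationary law is practically asymptotically stable with respect to $D$. With $\beta(r,0):=2\omega(r)$ and $\beta(r,k):=2\omega(\min\{r,4\omega(r)/k\})$ for $k\ge1$,
\[
D(m_k)\le\beta(D(\mu_0),k)+\tilde\delta,\qquad\tilde\delta:=2\delta+2\omega(2\delta).
\]
In particular, $\limsup_k|\ell(m_k)-\ell^s|\le\omega(\tilde\delta)$.
\end{enumerate}
\end{cor}
\begin{proof}
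For (i), sum \eqref{eq:main} and \eqref{eq:dpinf}, and note that $V_\infty(\mu_K)$ is bounded by \eqref{eq:mom}.

For (ii), let $z_k$ be the middle term of \eqref{eq:lyap} at $\mu_k$. Dissipativity and \eqref{eq:main} give $z_{k+1}\le z_k-D(m_k)+\delta$, and hence $D(m_k)\le z_k+\delta$. If $D(m_k)\le2\delta$, then $z_{k+1}\le2\omega(2\delta)+\delta$. Otherwise $z_{k+1}\le z_k-\frac12\omega^{-1}(z_k/2)$. So if $z_k>2\omega(2\delta)+\delta$, the second alternative held at all earlier times. In that case $z_k\le z_0$ and $\frac k2\omega^{-1}(z_k/2)\le z_0\le2\omega(D(\mu_0))$, which gives $z_k\le\beta(D(\mu_0),k)$.
\end{proof}

\begin{rem}\label{rem:compare}
\begin{enumerate}[(i)]
\item Unlike \cite[Theorem~18]{source}, we assume no turnpike or optimal operation property for the problems with fixed $\theta$, and no continuity in $\theta$. Closed-loop boundedness is proved rather than assumed. On the other hand, we require strict dissipativity of the original problem, and continuity at $m^s$ uniformly over parameter lists. We do not claim our conclusions under the hypotheses of \cite{source} alone.
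\item For bounded $D$, the bounds on $D$ in Lemmas~\ref{lem:bound} and~\ref{lem:cl} are trivial. Provided $\E[H_0]<\infty$, the proof of Theorem~\ref{thm:avg} then uses Assumption~\ref{ass:reg} only through $|\ell(m)-\ell^s|\le\omega(D(m))$ and $|V_n(\mu)-V_n(\mu^s)|\le\omega(D(\mu))$. These conditions concern the original problem only.
\end{enumerate}
\end{rem}

\section{Examples}\label{sec:4}

We first verify all assumptions from the problem data, for a class with unbounded states and noise. For expected generalized linear-quadratic costs, dissipativity was shown in \cite{lq}. We write $\mathsf W_2$ for the Wasserstein distance and $\|\cdot\|$ for the $L^2$ norm.

\begin{prop}\label{prop:lin}
Let $f(x,u,w)=Ax+Bu+w$ on Euclidean spaces, with $(A,B)$ stabilizable and $\E|W(0)|^2<\infty$. Let $g$ be strongly convex, of at most quadratic growth, and normalized by $\min g=0$. Let $\Psi:\R\times\R^l\to\R$ be convex, and nondecreasing and uniformly Lipschitz in its first argument. Let $\Theta\subseteq\R^l$ be nonempty, closed and convex. Suppose that $\Psi(0,\cdot)$ has compact sublevel sets in $\Theta$ and that, for some $\kappa>0$,
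\[
\Psi(z',\theta)-\Psi(z,\theta)\ge\kappa(z'-z),\qquad z'\ge z\ge0,\ \theta\in\Theta.
\]
Then Assumptions~\ref{ass:diss}--\ref{ass:sel} hold for some stationary law $m^s$ with finite second moments. One can take $D$ to be a positive multiple of the squared $\mathsf W_2$-distance to the stationary law, and $\omega(v)=C(\sqrt v+v)$.
\end{prop}
\begin{proof}
Fix $G$ such that $A_G:=A+BG$ is Schur stable. For $z=(x,u)$, the functions $\psi_\theta(z):=\Psi(g(z),\theta)-\Psi(0,\theta)$ satisfy, uniformly in $\theta\in\Theta$,
\begin{equation}\label{eq:quad}
\tfrac1C|z|^2-C\le\psi_\theta(z)\le C(1+|z|^2),\qquad|\psi_\theta(z)-\psi_\theta(z')|\le C|z-z'|(1+|z|+|z'|).
\end{equation}
This gives the stage cost conditions in Assumption~\ref{ass:reg} for any $m^s$ with second moments.

\emph{Well-posedness.} The dynamic programming recursion \cite{bs}
\[
v^{(\theta,\vartheta)}(x)=\inf_u\big\{\Psi(g(x,u),\theta)+\E[v^\vartheta(Ax+Bu+W(0))]\big\},\qquad v^{()}=0,
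\]
produces functions that are finite and jointly convex in state and parameters, hence continuous. For parameters in $\Theta$, strong convexity gives a unique minimizing $u$. Up to the shift, $V_n^\vartheta(\mu)=\inf_{\vartheta'\in\Theta^n}\int v^{(\vartheta,\vartheta')}d\mu$. If $\mu$ has second moments, this objective is continuous, convex and coercive in $\vartheta'$. The infimum is therefore attained and can be taken over a countable dense set. The minimizer of least norm gives a measurable selection.

\emph{Dissipativity.} Write $\Psi(g,\theta)=[\Psi(g,\theta)-\kappa g]+\kappa g$. This shows that $\Psi(g(z),\theta)-c_0|z|^2$ is jointly convex for $\theta\in\Theta$ and some $c_0>0$. Regard $\ell$ as a function of $Z=(X,U)\in L^2$. Then $\ell(Z)-c_0\|Z\|^2$ is continuous and convex, and conditional expectations do not increase it.

Take a two-sided noise sequence with shift $T$, and let $\G_k:=\sigma(W(i):i<k)$. The operator
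\[
\mathcal A(X,U):=X\circ T-AX-BU
\]
maps $L^2(\G_0)$ onto $L^2(\G_1)$. Indeed, $X=\sum_{i\ge0}A_G^i\,Y\circ T^{-i-1}$ and $U=GX$ solve $\mathcal A(X,U)=Y$. By strong convexity, $\ell$ has a minimizer $Z^s=(X^s,U^s)$ subject to $\mathcal AZ=W(0)$. Its law $m^s$ is stationary.

Since $\mathcal A$ is onto, $\ell$ has a subgradient at $Z^s$ of the form $\mathcal A^*(p\circ T)$ with $p\in L^2(\G_0)$. With $X^+:=AX+BU+W(0)$, this gives
\begin{equation}\label{eq:sub}
\ell(Z)-\ell^s\ge\E[p^\top(X-X^s)]-\E[(p\circ T)^\top(X^+-X^s\circ T)]+c_0\|Z-Z^s\|^2
\end{equation}
for $Z\in L^2(\G_0)$. The inequality remains true if $Z$ also depends on an independent uniform variable. To see this, put $\bar Z:=\E[Z\mid\G_0]=\E[Z\mid\G_1]$. The linear terms agree for $Z$ and $\bar Z$, and $\ell(Z)\ge\ell(\bar Z)+c_0\|Z-\bar Z\|^2$.

Choose $c_1>0$ with $c_1|Ax+Bu|^2\le\frac{c_0}2|(x,u)|^2$. For $\mu$ with second moments define
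\[
\lambda_0(\mu):=\inf\big\{\E[c_1|X-X'|^2-p'^\top(X-X')]:\ X\sim\mu,\ (X',p')\sim(X^s,p)\big\},
\]
and let $\lambda_0:=\infty$ otherwise. Then $\lambda_0\ge-\|p\|^2/(4c_1)$. Gluing couplings shows that $\lambda_0$ is $\mathsf W_2$-continuous and that $|\lambda_0(\mu)-\lambda_0(\mu^s)|\le C(w+w^2)$, where $w=\mathsf W_2(\mu,\mu^s)$.

Given $m$, any coupling in this infimum can be realized as $(X,X^s,p)$, with $Z=(X,U)\sim m$ as in \eqref{eq:sub}. Then $(X^+,X^s\circ T,p\circ T)$ is a coupling for $Fm$. Hence \eqref{eq:sub} yields
\[
\ell(m)-\ell^s+\lambda_0(\mu)-\lambda_0(Fm)\ge\tfrac{c_0}2\mathsf W_2(m,m^s)^2=:D(m).
\]
So Assumption~\ref{ass:diss} holds with $\lambda:=\lambda_0-\lambda_0(\mu^s)$.

\emph{Continuity of $V_0^\vartheta$.} Let $Z_k=(X_k,U_k)$, $0\le k<j$, be optimal for $V_0^\vartheta(\mu)$. Put $s_k:=\|Z_k\|^2$ on this range and $s_k:=0$ elsewhere. Let $S:=\max_ks_k$ and $Q_0:=1+\|X_0\|^2$.

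Suppose another process is at $L^2$-distance $w$ from $X_b$ at time $b$, and uses $U_k'=U_k+G(X_k'-X_k)$ from then on. The distance decays geometrically. By \eqref{eq:quad}, the additional cost from time $b$ on is at most
\begin{equation}\label{eq:track}
Cw(1+\sqrt S+w).
\end{equation}
Now compare the optimal solution with the control that agrees with it before $a$, uses $u=Gx$ on $[a,b)$, and then tracks it in this way. Optimality, \eqref{eq:quad} and \eqref{eq:track} give
\begin{equation}\label{eq:window}
\sum_{k=a}^{b-1}s_k\le C\big(b-a+Q+\sqrt{QS}\big),\qquad Q:=Q_0+s_a+s_b.
\end{equation}
By truncating the interval to $[0,j)$, this holds for all integers $a<b$.

Let $s_{k^*}=S$ and $L\ge1$. By \eqref{eq:window}, $\sum_{|k-k^*|\le L}s_k\le C(L+Q_0+S)$. So there are $a\in[k^*-L,k^*)$ and $b\in(k^*,k^*+L]$ with $Q\le C(Q_0+S/L)$. Using \eqref{eq:window} again, together with Young's inequality, gives $S\le C(L+Q_0+S/L)$. A sufficiently large fixed $L$ yields $S\le CQ_0$, uniformly in $\vartheta$.

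Finally, apply \eqref{eq:track} with $b=0$ and an optimal coupling of $\mu$ and $\mu^s$, in both directions. This gives $|V_0^\vartheta(\mu)-V_0^\vartheta(\mu^s)|\le C(w+w^2)$ for $w=\mathsf W_2(\mu,\mu^s)$.
\end{proof}

For this class and every $X_0\in L^2$, the averaged loss is $O(N^{-1/2})$. With optimized initialization, Corollary~\ref{cor} also gives practical stability in $\mathsf W_2$. The class contains the mixtures $\kappa\E+(1-\kappa)\mathrm{AVaR}_\alpha$ with $\kappa,\alpha\in(0,1)$ and $\Theta=\R$. It also contains the softplus problem simulated in \cite[Example~12]{source}, once $\theta$ is confined to an arbitrary compact interval. The proposition does not cover $\kappa=0$.

The second example uses the pure averaged value-at-risk and separates Algorithm~\ref{alg} from the earlier schemes.

\begin{example}\label{ex:sep}
Let $x=(z,i)\in\{0,3,4\}\times\{0,1\}$ and $u\in\{0,1\}$. Let $w=(w_1,w_2)$ consist of two independent fair bits, and set
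\[
f(x,u,w)=\big(3(1-u)+4uiw_1,\ w_2\big),\qquad g(x,u)=z,\qquad\Psi(z,\theta)=\theta+2\max\{0,z-\theta\},
\]
with $\Theta=[0,4]$. Let $m^s$ be the stationary law under $u\equiv1$. Then $\ell^s=2$, and the unique optimal parameter is $\theta^s=0$.

\emph{The assumptions hold with linear $\omega$.} For $(Z,I,U)\sim m$ let $\pi:=\Prob(U=0)$ and $\chi(\mu):=|\Prob(I=1)-\frac12|$, and let $Z^+$ be the next cost. The infimum defining $\rho(Z^+)$ is attained in $\{0,3,4\}$. If $\chi=0$, the value at $\theta=0$ is at least $2+2\pi$, and the other two values are at least $3$. In general, $I$ can be made fair by changing it on an event of probability $\chi$. Since $\Psi(\cdot,\theta)$ varies by at most $8$, we obtain
\begin{equation}\label{eq:exlow}
\rho(Z^+)\ge2+\pi-8\chi(\mu).
\end{equation}
For the total variation distance $d$ we have $d(m,m^s)\le d(\mu,\mu^s)+\pi$ and $d(Fm,\mu^s)\le\pi+\chi(\mu)$. Also $\chi(Fm)=0$. Hence Assumption~\ref{ass:diss} holds with
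\[
D(m)=\tfrac12d(m,m^s),\qquad\lambda(\mu)=2-\rho(Z)+9\chi(\mu)+\tfrac12d(\mu,\mu^s).
\]
Each control affects only the next cost, and the initial state affects only the first two costs. So $V_0^\vartheta(\mu)$ is the integral of a function that varies by at most $16$, and Assumption~\ref{ass:reg} follows. Assumption~\ref{ass:sel} holds by finiteness and compactness.

\emph{Averaged performance.} Let $N\ge2$. In states with $i=1$, Algorithm~2 of \cite{source} compares the risk $3$ of $u=0$ with the risk $4$ of $u=1$. Algorithm~3 of \cite{source} with $\theta\in(2,3)$ compares $6-\theta$ with $4$. Both use $u=1-i$, which has averaged cost $3=\ell^s+1$ for every such $N$. For $N\ge4$, Algorithm~\ref{alg} commits $\theta_k=0$ for all $k\ge M$. It therefore has stage cost $\ell^s$ from time $M$ on, whatever the initial parameters are.

\emph{Non-averaged performance.} Here $V_\infty(\mu)=\rho(Z)+\min\rho(Z^+)-4$, with the minimum taken over controls. Thus $\varrho_k$ is the excess of $\rho(Z(k+1))$ over this minimum. Consider any time-invariant feedback $\X\to\U$ and $X_0=(0,1)$.

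If the feedback uses $u=1$ at $(0,1)$, then $\varrho_0=1$. Otherwise, $\pi_k:=\Prob(U(k)=0)$ satisfies
\[
\pi_2\ge\Prob(X(2)=(0,1))\ge(1-\pi_1)/4.
\]
By \eqref{eq:exlow}, $\max\{\varrho_1,\varrho_2\}\ge\max\{\pi_1,\pi_2\}\ge1/5$. So no such feedback satisfies \eqref{eq:main} with $\delta<1/5$, or Corollary~\ref{cor}(i) with $\delta<1/15$. This includes the fixed-parameter feedback for every $\theta$ and every $N$.
\end{example}

\section{Conclusion}\label{sec:5}

Committing the parameter of a risk measure half a horizon in advance lets stochastic MPC tune it from the measured states. Under strict dissipativity, well-posedness and regularity that is uniform in the parameter, this removes the parameter error from the averaged performance bound. With optimized initialization it also gives non-averaged near-optimality and practical stability. We have not shown that the polynomial rates are sharp. Other open questions are whether the uniformity in Assumption~\ref{ass:reg} can be dropped from Theorem~\ref{thm:main}, and whether the results for linear systems extend to the pure averaged value-at-risk.

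\begin{thebibliography}{99}
\small
\bibitem{bt} A.~Ben-Tal and M.~Teboulle. An old-new concept of convex risk measures: The optimized certainty equivalent. \emph{Math. Finance}, 17:449--476, 2007.
\bibitem{bs} D.~P. Bertsekas and S.~E. Shreve. \emph{Stochastic Optimal Control: The Discrete-Time Case}. Academic Press, 1978.
\bibitem{damm} T.~Damm, L.~Gr\"une, M.~Stieler, and K.~Worthmann. An exponential turnpike theorem for dissipative discrete time optimal control problems. \emph{SIAM J. Control Optim.}, 52:1935--1957, 2014.
\bibitem{gros} S.~Gros and M.~Zanon. Economic MPC of Markov decision processes: Dissipativity in undiscounted infinite-horizon optimal control. \emph{Automatica}, 146, 2022.
\bibitem{gruene13} L.~Gr\"une. Economic receding horizon control without terminal constraints. \emph{Automatica}, 49:725--734, 2013.
\bibitem{gs14} L.~Gr\"une and M.~Stieler. Asymptotic stability and transient optimality of economic MPC without terminal conditions. \emph{J. Process Control}, 24:1187--1196, 2014.
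\bibitem{ecrm} T.~Homem-de-Mello and B.~K. Pagnoncelli. Risk aversion in multistage stochastic programming: A modeling and algorithmic perspective. \emph{European J. Oper. Res.}, 249:188--199, 2016.
\bibitem{ru} R.~T. Rockafellar and S.~Uryasev. Optimization of conditional value-at-risk. \emph{J. Risk}, 2(3):21--41, 2000.
\bibitem{notions} J.~Schie{\ss}l, M.~H. Baumann, T.~Faulwasser, and L.~Gr\"une. On the relationship between stochastic turnpike and dissipativity notions. arXiv:2311.07281, 2023.
\bibitem{source} J.~Schie{\ss}l, R.~Ou, M.~H. Baumann, T.~Faulwasser, and L.~Gr\"une. Towards turnpike-based performance analysis of risk-averse stochastic predictive control. arXiv:2504.00701, 2025.
\bibitem{constraints} J.~Schie{\ss}l, R.~Ou, M.~H. Baumann, T.~Faulwasser, and L.~Gr\"une. Closed-loop analysis of linear stochastic MPC with risk-averse constraints. arXiv:2604.11183, 2026.
\bibitem{lq} J.~Schie{\ss}l, R.~Ou, T.~Faulwasser, M.~H. Baumann, and L.~Gr\"une. Turnpike and dissipativity in generalized discrete-time stochastic linear-quadratic optimal control. arXiv:2309.05422, 2023.
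\bibitem{near} J.~Schie{\ss}l, R.~Ou, T.~Faulwasser, M.~H. Baumann, and L.~Gr\"une. Near-optimal performance of stochastic economic MPC. arXiv:2403.15159, 2024.
\bibitem{stab} J.~Schie{\ss}l, H.~Selder, R.~Ou, M.~H. Baumann, T.~Faulwasser, and L.~Gr\"une. Stability and performance of stochastic economic MPC -- Stochastic characterization of the closed-loop asymptotics. arXiv:2510.19416, 2025.
\bibitem{singh} S.~Singh, Y.-L. Chow, A.~Majumdar, and M.~Pavone. A framework for time-consistent, risk-sensitive model predictive control: Theory and algorithms. arXiv:1703.01029, 2017.
\bibitem{sopasakis} P.~Sopasakis, D.~Herceg, A.~Bemporad, and P.~Patrinos. Risk-averse model predictive control. \emph{Automatica}, 100:281--288, 2019.
\bibitem{villani} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\bibitem{wang} Q.~Wang, H.~Cao, J.-Q. Hu, M.~Hu, and L.~Xia. Long-run conditional value at risk reinforcement learning. arXiv:2603.09734, 2026.
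\bibitem{xia} L.~Xia and P.~W. Glynn. Risk-sensitive Markov decision processes with long-run CVaR criterion. arXiv:2210.08740, 2022.
\end{thebibliography}

\end{document}
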